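# Learning to Recall with Transformers: A Short Proof by Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vural, Bietti, Soltanolkotabi and Wu gave a condition under which three gradient steps teach a one-layer transformer with random embeddings to solve a factual recall task. The condition couples the vocabulary size, sample size, embedding dimension, sequence length and MLP width. We give a short proof of their theorem, with the same rate, for both of their architectures. The main observation is that uniform attention treats all tokens symmetrically, so the informative token accounts for at most a $1/L$ share of the variance of any function of its output. This reduces the fluctuations of the attention gradient to one concentration lemma. We also show that the theorem needs a restriction on the constant Hermite mode of the activation, and we determine that restriction up to logarithmic factors.

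## 1 Introduction

Language models keep facts in their weights, and random embeddings let a model hold many more facts than it has dimensions [CDB24, NLB24]. The price is interference between tokens, which complicates the analysis of training. Vural, Bietti, Soltanolkotabi and Wu [VBSW26] carried out such an analysis with finitely many samples. Their transformer must find one marked token among $L$ and return its label. Their main theorem says that three gradient steps suffice when a signal term exceeds three explicit noise terms.

Their proof is long. It splits the attention scores into three parts and expands these into dozens of pieces. Each piece is bounded separately, with the help of sixteen high-probability events and a series of multinomial moment computations. This suggests the following question.

> *Is there a common reason why all these error terms are small?*

### 1.1 Our Contributions

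We show that the exchangeability of the tokens is such a reason.

- **A short proof.** Each attention score is a double average over pairs of training sequences. One lemma bounds the fluctuation of this average using only the size and the symmetry of a summand. Two Taylor expansions give its mean. The same argument covers both architectures and all parameter regimes (Theorem 1).
- **A correction.** The assumptions of [VBSW26] describe an index $k_\star$ as the lowest nonzero Hermite mode of the activation, but the formula for $k_\star$ ignores the constant mode. When that mode vanishes, as in their experiments, we prove their theorem in full. Otherwise the statement can be false. We identify the missing condition and show that it is sufficient and, up to logarithmic factors, necessary (Theorems 1 and 2).

We use no lemma of [VBSW26]. The three classical inequalities that we rely on are stated in Appendix A.

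### 1.2 Related Work

**Learning dynamics of transformers.** Few-step analyses of attention appear in [BCB+23, ORST23], and the three-step algorithm comes from the latter. The only earlier proof of Theorem 1 that we know is that of [VBSW26]. We keep several of its ingredients: the linearization in the first learning rate, the split into informative and non-informative scores, Gaussian integration by parts over neurons, the trace approximation for the output embeddings, and the martingale Rosenthal inequality. We replace its term-by-term estimates. We also analyze the third step, for which [VBSW26] appeals to linear separability.

**Associative memories and storage capacity.** The third step builds an outer-product memory, and our treatment follows the usual comparison of signal and cross-talk [CDB24, NLB24]. Recent work studies the capacity of such memories under different optimizers [KNW+26], sharp thresholds for linear memories [BKN+26, GGM26], and Hebbian constructions of MLPs [GLJ+26].

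**Symmetric statistics.** The variance inequality that we use (Lemma 1) goes back to Hoeffding [Hoe48]; see also [DKS01]. The first step of Lemma 2 is a simple form of the Rosenthal inequalities for U-statistics [GLZ00]. Our notation $\prec$ is a moment version of stochastic domination [EKY12].

## 2 Problem Setting

We work in the model of [VBSW26].

**Notation.** All limits are as $V\to\infty$. We write $f\gtrsim g$ if $f\ge(\log V)^{C_0}g$, where $C_0$ is a sufficiently large constant that depends only on the activation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $e_a$ is a standard basis vector.

**Problem setup.** An input $X=(x_1,\dots,x_L)$ consists of independent uniform tokens from $[V]$. An independent uniform position $\ell$ is marked. The label is $\Pi_*(x_\ell)$, where $\Pi_*$ is an unknown permutation of $[V]$.

**Transformer architecture.** The token embeddings are $z_1,\dots,z_V\in\mathbb R^d$, the trigger is $z_0$, and the end-of-sequence vector is $z_{\rm EOS}$. The output embeddings are the columns $u_1,\dots,u_V$ of $U\in\mathbb R^{d\times V}$. The attention output $\mathrm{attn}(X)$ averages the vectors $z_{x_l}$, with weights given by the softmax of the scores
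$$\langle z_{x_l}+\mathbf 1_{l=\ell}\,z_0,\ W_{\rm KQ}z_{\rm EOS}\rangle,\qquad l\in[L].$$
The logits are $U^\top\mathbf V f(\mathrm{attn}(X))$. The *Attention-only* model has $f(h)=h$. The *Attention-MLP* model has $f(h)=\phi(W_{\rm in}h)$, where $W_{\rm in}\in\mathbb R^{m\times d}$ is not trained.

**Training algorithm.** Start from $\mathbf V=0$ and $W_{\rm KQ}=0$. Take three successive gradient steps on the mean cross-entropy of the same $N$ independent examples: one on $\mathbf V$ with rate $\eta$, one on $W_{\rm KQ}$ with rate $\gamma$, and one on $\mathbf V$ with rate $\gamma$.

**Network prediction.** $\mathrm{Accuracy}$ is the probability that the largest logit of the trained model on a fresh input is at the correct label.

## 3 Main Results

### 3.1 Technical Assumptions

**Assumption 1.**

- **Parameter range:** $d\le V$, $L=V^c$ with $c\in(0,1)$, and $\Omega(V\log V)\le N\le VL$.
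- **Learning rates:** $\eta$ is sufficiently small and $\gamma$ is sufficiently large. Precisely, $\eta\le\eta_V$ and $\eta\gamma\ge1/\eta_V$, for a deterministic $\eta_V>0$ that depends on $(V,N,d,L,m,\phi)$.
- **Embeddings:** $z_0,\dots,z_V,z_{\rm EOS},u_1,\dots,u_V$ are independent $\mathcal N(0,I_d/d)$ vectors.

**Assumption 2 (Attention-only).** $d^2\gtrsim V$.

For the second model, expand $\phi=\sum_j\alpha_j\mathrm{He}_j$ in the probabilists' Hermite polynomials, and let $k_\star=\min\{j>0:\alpha_j\ne0\}$.

**Assumption 3 (Attention-MLP).**

- **Activation:** $\phi$ is a fixed polynomial with $\phi'(0)\ne0$.
- **Width:** $md\gtrsim V$ and $d\gtrsim V^{1/(k_\star+1)}$.
- **Initialization:** the rows $w_1,\dots,w_m$ of $W_{\rm in}$ are independent $\mathcal N(0,I_d)$ vectors, independent of the embeddings.

### 3.2 Learnability Statement

The following quantity matters only when $\alpha_0\neq0$:
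$$\Gamma=\frac{V^2}{Nd}+\frac{V}{d^{\,j_\star+1}},\qquad j_\star=\min\{j>0:\alpha_{2j}\ne0\},\qquad \min\emptyset=\infty.$$

**Theorem 1** (cf. [VBSW26, Theorem 1]). *Let Assumptions 1 and 3 hold, and suppose that $\alpha_0=0$ or $1\gtrsim\Gamma$. If*
$$\underbrace{\frac1{VL^2}}_{\text{Signal}}\ \gtrsim\ \underbrace{\frac1{N\sqrt L\,d\,(d\wedge L)}}_{\text{Gradient noise}}+\underbrace{\frac1{N\sqrt{Vd}\,(d\wedge L)}}_{\text{Mean bias}}+\underbrace{\frac1{Nd\sqrt m}}_{\text{MLP noise}},\tag{3.1}$$
*then with probability $1-o(1)$ the Attention-MLP model has $\mathrm{Accuracy}=1-o(1)$. Under Assumptions 1 and 2, the Attention-only model satisfies the same conclusion if (3.1) holds without its last term.*

### 3.3 A Converse for Uncentered Activations

**Theorem 2.** *Let Assumptions 1 and 3 and condition (3.1) hold. If $\alpha_0\ne0$ and $\Gamma\gtrsim1$, then with probability $1-o(1)$ the Attention-MLP model has $\mathrm{Accuracy}=o(1)$.*

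The two theorems decide every case of the statement in [VBSW26], except when $\alpha_0\ne0$ and $\Gamma$ is within a polylogarithmic factor of $1$.

## 4 Implications

**The constant mode matters.** Take $\phi(t)=t^2+t+1$, $L=V^{0.1}$, $N=V^{1.05}$, $d=V^{0.6}$ and $m=V$. Then $k_\star=1$, the signal is $V^{-1.2}$, and every noise term is at most $V^{-1.8}$. All the formal hypotheses of [VBSW26, Theorem 1] hold. However, $\alpha_0=2$ and $\Gamma\ge V^{0.35}$, so the accuracy tends to $0$. With the centered activation $t^2+t-1$ it tends to $1$.

**Two assumptions can be dropped.** In [VBSW26] the activation must also satisfy $\phi(0)\ne0$ and $\phi''(0)\ne0$. Theorem 1 needs neither.

## 5 Proof Overview

**The scores are double averages.** Let $y_i$ be the label of the training sequence $X_i$, and let $R$ be the Gram matrix of the centered output embeddings. After two steps, the attention scores are determined by statistics of the form
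$$T=\frac1{N^2}\sum_{i,j=1}^NR_{y_iy_j}\,k(X_i,X_j).\tag{5.1}$$

**Symmetry controls the fluctuations.** Suppose that $k$ has size $\kappa$. A typical summand then has size $\kappa/\sqrt d$, and the second-order fluctuation of $T$ is $\kappa/(N\sqrt d)$. Usually the first-order fluctuation of a double average is much larger. Here the rows of $R$ sum to zero, so the first-order part sees only how $k$ depends on the informative token.

For the non-informative scores, $k$ is symmetric in the tokens of each sequence. The informative token therefore carries at most a $1/L$ share of its variance. This improves the main first-order term from $\kappa/\sqrt{NVd}$ to $\kappa/\sqrt{NVLd}$, which is at most $\kappa/(N\sqrt d)$ because $N\le VL$. We never need to expand $k$ to bound the fluctuations.

**The mean has two parts.** The terms with $i\ne j$ give the signal. The terms with $i=j$ give the mean bias and the MLP noise.

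**The third step.** Once attention selects the marked token, the last step builds a kernel associative memory. A constant Hermite mode adds to the logits a bias that is nearly the same for every input. Its size relative to the signal is $\sqrt\Gamma$.

## 6 Conclusion

The rate of [VBSW26] follows from one variance inequality for symmetric functions and the computation of one mean. The argument depends on attention being uniform when the key-query gradient is taken. Extending it to several key-query updates is an open problem.

## Appendix A. Preliminaries

**Additional notation.** By reordering each sequence and relabeling the columns of $U$, we may take $\ell=1$ and $\Pi_*=\mathrm{id}$. For a sequence $X$, let $y=x_1$, let $\pi$ be the empirical distribution of its tokens, and put
$$h=\sum_b\pi_bz_b,\qquad \Sigma=\sum_b\pi_bz_bz_b^\top-hh^\top.\tag{A.1}$$
We write $y',h'$ and $y_i,h_i$ for the same objects built from $X'$ and $X_i$.

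Below, $X$ and $X'$ are uniform sequences and $w\sim\mathcal N(0,I_d)$. They are independent of each other and of everything else. A subscript on $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ names the only variables that are averaged. Set
$$n=N/V,\qquad\delta=d\wedge L,\qquad P=I_V-\tfrac1V\mathbf 1\mathbf 1^\top,\qquad R=PU^\top UP.$$

Let $\hat{\mathbb E}_wF(w)=\frac1m\sum_jF(w_j)$ and $K(h,h')=\hat{\mathbb E}_w[\phi(\langle w,h\rangle)\phi(\langle w,h'\rangle)]$. Then $\langle f(h),f(h')\rangle=m_0K(h,h')$ with $m_0=m$. The Attention-only model is the case
$$\phi(t)=t,\qquad m=\infty,\qquad\hat{\mathbb E}_w=\mathbb E_w,\qquad m_0=1,$$
so we treat the two models together. All errors are measured by $\varepsilon$, where
$$\varepsilon^2=\frac{L^2}n\Big(\frac1{\sqrt L\,d\delta}+\frac1{\sqrt{Vd}\,\delta}+\frac1{d\sqrt m}\Big)+\frac V{md}+\frac V{d^{k_\star+1}}+\frac1\delta.\tag{A.2}$$
The hypotheses give $\varepsilon^2\le4(\log V)^{-C_0}$ for large $V$. Note that $d^{-1/2}$, $L^{-1/2}$ and $m^{-1/2}$ are all at most $\varepsilon$.

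**Moment bounds.** For deterministic $t$, write $\xi\prec t$, or $\xi=O_\prec(t)$, if
$$\|\xi\|_{L^p}\le p^Ct\qquad\text{for all }p\ge\log V\text{ and all large }V.$$
The norm is over all the randomness. The constant $C$ depends only on $\phi$, and in particular not on $C_0$ or on any index. We use four rules.

**(R1) Algebra.** Bounds can be added and multiplied. They pass to square roots, averages and conditional expectations. This follows from the inequalities of Minkowski, Hölder and Jensen.

**(R2) Maxima.** Since $V^{1/p}\le e$, a common bound on $V^{O(1)}$ variables also holds for their maximum. For the same reason, a bound on a function of an independent uniform token holds for the maximum over all values of that token. By Markov's inequality, $\xi\prec t$ implies $|\xi|\le e(\log V)^Ct$ with probability at least $1-1/V$. Hence, for large $C_0$, any $V^{O(1)}$ errors of size $O_\prec(\varepsilon)$ are uniformly $o(1)$ with probability $1-o(1)$.

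**(R3) Gaussians.** A polynomial $Q$ of degree $j$ in Gaussian variables satisfies $\|Q\|_{L^p}\le(p-1)^{j/2}\|Q\|_{L^2}$ for $p\ge2$ [Jan97, Chapter 5]. Applying this conditionally and computing a variance gives the following bounds.

- $\langle z_a,z_b\rangle=\mathbf 1_{a=b}+O_\prec(d^{-1/2})$.
- If $\|v\|\prec t$, then $\langle w,v\rangle\prec t$ when $v$ is independent of $w$, and $\langle z_a,v\rangle\prec t/\sqrt d$ when $v$ is independent of $z_a$.
- If $M$ is independent of $U$ and $\|M\|_F\prec t$, then $\langle U^\top U,M\rangle=\operatorname{tr}M+O_\prec(t/\sqrt d)$.

In particular, for a matrix $M$ and a vector $\beta$ independent of $U$,
$$\langle R,M\rangle=\langle P,M\rangle+O_\prec(t/\sqrt d)\qquad\text{if }\|PMP\|_F\prec t,\tag{A.3}$$
$$(U^\top UP\beta)_b=(P\beta)_b+O_\prec(t/\sqrt d)\qquad\text{if }\|P\beta\|\prec t.\tag{A.4}$$
Also, the norm of a $d\times J$ standard Gaussian matrix exceeds $\sqrt d+\sqrt J+t$ with probability at most $e^{-t^2/2}$ [DS01]. So $\|\sum_{b\in S}z_bz_b^\top\|\prec1+J/d$ for any set $S$ of at most $J$ tokens that is independent of the embeddings.

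**(R4) Sums.** For martingale differences $D_1,\dots,D_J$ and $p\ge2$, the Burkholder–Rosenthal inequality [Bur73, Hit90] gives
$$\Big\|\sum_iD_i\Big\|_{L^p}\le Cp\,\Big(\Big\|\Big(\sum_i\mathbb E[D_i^2\mid\mathcal F_{i-1}]\Big)^{1/2}\Big\|_{L^p}+\big\|\max_i|D_i|\big\|_{L^p}\Big).$$
Thus $D_i\prec t$ implies $\sum_iD_i\prec\sqrt J\,t$. If moreover $J\le V^2$ and the conditional variances are $O_\prec(\sigma^2)$, then $\sum_iD_i\prec\sqrt J\sigma+t$. Two consequences are $\max_b\pi_b\prec1/L$ and
$$\hat{\mathbb E}_wF=\mathbb E_wF+O_\prec(t/\sqrt m)\qquad\text{if $F$ is independent of $W_{\rm in}$ and }F(w)\prec t.\tag{A.5}$$

## Appendix B. Proof of Theorem 1

### B.1 Attention scores

At $W_{\rm KQ}=0$ the attention output is $h$. Its derivative with respect to the query $W_{\rm KQ}z_{\rm EOS}$, in the direction $z_a$, is
$$\frac1L\sum_l\langle z_{x_l}+\mathbf 1_{l=1}z_0,z_a\rangle\,(z_{x_l}-h)=\langle z_0,z_a\rangle\frac{z_y-h}L+\Sigma z_a .$$
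After the first step, the logits are $\frac{\eta m_0}N\sum_jK(h,h_j)\,U^\top UPe_{y_j}$. They tend to $0$ as $\eta\to0$, so the negative gradient of the $i$-th loss with respect to the logits tends to $Pe_{y_i}$.

For a vector $v=v(X)$, let $T[v]$ be the statistic (5.1) whose kernel is the derivative of $K(\cdot,h')$ at $h$ in the direction $v$:
$$k(X,X')=\hat{\mathbb E}_w\big[\langle w,v\rangle\,\phi'(\langle w,h\rangle)\,\phi(\langle w,h'\rangle)\big].\tag{B.1}$$
Divide the query after the second step by $\eta\gamma m_0\|z_{\rm EOS}\|^2$. The result does not depend on $\gamma$. By the chain rule, it converges as $\eta\to0$ to a vector $q$ such that, for $0\le a\le V$,
$$\langle z_a,q\rangle=\langle z_0,z_a\rangle\,s+r_a,\qquad s=T\Big[\frac{z_y-h}L\Big],\qquad r_a=T[\Sigma z_a].$$

**Theorem 3.** *Under Assumption 1, Assumption 2 or 3, and (3.1),*
$$VL^2s=\phi'(0)^2+O_\prec(\varepsilon)\qquad\text{and}\qquad VL^2r_a\prec\varepsilon\quad(0\le a\le V).$$

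We prove this in Appendix C. It gives $VL^2\langle z_a,q\rangle=\phi'(0)^2\mathbf 1_{a=0}+O_\prec(\varepsilon)$. By (R2), the event
$$\mathcal E=\Big\{\langle z_0,q\rangle>2\max_{a\ge1}|\langle z_a,q\rangle|\Big\}$$
has probability $1-o(1)$. On $\mathcal E$, the marked position has the strictly largest limiting score in every sequence.

### B.2 The third step

Fix an outcome in $\mathcal E$, and let $\eta\to0$ and $\eta\gamma\to\infty$. Then $\mathrm{attn}(X)\to z_y$ for every $X$, and the predictions used in the third step tend to the uniform distribution. Hence the final value matrix satisfies $\mathbf V/\gamma\to\frac1N\sum_iUPe_{y_i}f(z_{y_i})^\top$. On an input with $y=a$, the $b$-th logit multiplied by $V/(\gamma m_0)$ tends to
$$\Lambda_{ab}=\sum_c(U^\top UP)_{bc}\,\nu_cK(z_a,z_c),\qquad \nu_c=\frac{\#\{i:y_i=c\}}n .$$

There are finitely many inputs. So on $\mathcal E$ there is a random $\eta_*>0$ such that the actual logits obey all strict inequalities between their limits whenever $\eta\le\eta_*$ and $\eta\gamma\ge1/\eta_*$. Choose $\eta_V$ so that $\mathbb P(\mathcal E,\ \eta_*<\eta_V)\le1/V$. It remains to study $\Lambda$.

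By (R4), $\nu_c-1\prec n^{-1/2}$. Let $\tau>0$ be the variance of $\phi$ under $\mathcal N(0,1)$, and put
$$\mu_c=\mathbb E_w\phi(\langle w,z_c\rangle),\qquad\chi_c=\nu_c\mu_c,\qquad B=U^\top UP\chi .$$

**Proposition 1.** *We have $\mu_c-\alpha_0\prec d^{-j_\star/2}$ and $\Lambda_{ab}=\tau\nu_a\mathbf 1_{a=b}+\mu_aB_b+O_\prec(\varepsilon)$.*

*Proof.* Let $\Delta_c=\|z_c\|^2-1\prec d^{-1/2}$. The generating function $e^{tx-t^2/2}=\sum_j\mathrm{He}_j(x)t^j/j!$ gives
$$\mu_c=\alpha_0+\sum_{j\ge j_\star}\alpha_{2j}(2j-1)!!\,\Delta_c^j,\tag{B.2}$$
which proves the first claim. It also gives
$$\sum_{i,j}\frac{t_1^it_2^j}{i!\,j!}\mathrm{Cov}_w\big(\mathrm{He}_i(\langle w,z_a\rangle),\mathrm{He}_j(\langle w,z_c\rangle)\big)=e^{(t_1^2\Delta_a+t_2^2\Delta_c)/2}\big(e^{t_1t_2\langle z_a,z_c\rangle}-1\big).$$
So the $(i,j)$ covariance is zero or a homogeneous polynomial of degree $(i+j)/2$ in $\Delta_a,\Delta_c,\langle z_a,z_c\rangle$. Only $i,j\ge k_\star$ contribute to the covariance of $\phi(\langle w,z_a\rangle)$ and $\phi(\langle w,z_c\rangle)$, which is therefore $O_\prec(d^{-k_\star/2})$ for $a\ne c$. For $a=c$ it is a polynomial in $\Delta_a$ with constant term $\tau$. By (A.5),
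$$\nu_cK(z_a,z_c)=\tau\nu_a\mathbf 1_{a=c}+\mu_a\chi_c+\beta_c,\qquad\beta_a\prec\varepsilon,\qquad\beta_c\prec d^{-k_\star/2}+m^{-1/2}\quad(c\ne a).$$
By (A.2), $\max_c|\beta_c|\prec\varepsilon$ and $\|\beta\|\prec\varepsilon\sqrt d$. Now apply (A.4) to $e_a$ and to $\beta$. ∎

### B.3 Completing the proof

If $\alpha_0=0$, then $\mu_a,\chi_c\prec d^{-j_\star/2}$. By (A.4), $\mu_aB_b\prec d^{-j_\star}\sqrt{V/d}$, which is at most $\varepsilon$ because $2j_\star\ge k_\star$.

For any $\alpha_0$, we have
$$\chi_c-\alpha_0\prec\vartheta:=(n^{-1}+d^{-j_\star})^{1/2}.\tag{B.3}$$
Since $P\mathbf 1=0$, (A.4) gives $\mu_aB_b\prec\vartheta\sqrt{V/d}=\sqrt\Gamma$.

Under either hypothesis of Theorem 1, it follows that $\Lambda_{ab}=\tau\nu_a\mathbf 1_{a=b}+o(1)$ uniformly, with probability $1-o(1)$. Every input whose marked token $a$ has $\nu_a\ge1/2$ is then classified correctly. By Chebyshev's inequality, the expected fraction of tokens with $\nu_a<1/2$ is at most $4/n=o(1)$. Markov's inequality finishes the proof. ∎

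## Appendix C. Proof of Theorem 3

### C.1 A concentration bound

Call a function of a sequence *symmetric* if it is invariant under permutations of the $L$ positions.

**Lemma 1.** *If $g(X)$ is symmetric, then $\mathrm{Var}_y\,\mathbb E_X[g\mid y]\le\frac1L\mathrm{Var}_X\,g$.*

*Proof.* The $L$ variables $\mathbb E_X[g\mid x_l]-\mathbb E_Xg$ have equal norms. They are the projections of $g-\mathbb E_Xg$ onto mutually orthogonal subspaces of $L^2$. Apply Bessel's inequality. ∎

Let $k$ be a kernel determined by $z_0,\dots,z_V$ and $W_{\rm in}$. Since $\mathbb ER=P$, the mean of (5.1) over $U$ and the training set is
$$\bar T=\frac{N-1}N\,\mathbb E_{X,X'}\big[P_{yy'}k(X,X')\big]+\frac{V-1}{NV}\,\mathbb E_Xk(X,X).\tag{C.1}$$

**Lemma 2.** *Suppose that $k(X,X')\prec\kappa$ and $k(X,X)\prec\kappa$.*

*(a) If $k$ is symmetric as a function of $X'$, then $T-\bar T\prec\dfrac\kappa{\sqrt{NVd}}$.*

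*(b) If it is also symmetric as a function of $X$, then $T-\bar T\prec\dfrac\kappa{N\sqrt d}+\dfrac\kappa{L\sqrt{NV}}$.*

*Proof.* Put $H(X,X')=R_{yy'}\big(k(X,X')+k(X',X)\big)$ and $\bar H(X)=\mathbb E_{X'}H$.

*Step 1: averaging over the training set.* By (A.3), $R_{ab}=\mathbf 1_{a=b}+O_\prec(d^{-1/2})$. Hence $H\prec\kappa$ and, by (R2),
$$\mathbb E_{X'}H^2\le\Big(\frac1V\sum_bR_{yb}^2\Big)\max_b\mathbb E_{X'}\big[(k(X,X')+k(X',X))^2\mid y'=b\big]\prec\frac{\kappa^2}d .$$
In particular $\bar H\prec\kappa/\sqrt d$. The terms of $N^2T$ that involve $X_i$ add up to
$$S_i=R_{y_iy_i}k(X_i,X_i)+\sum_{j\ne i}H(X_i,X_j)=(N-1)\bar H(X_i)+O_\prec\big(\kappa\sqrt{N/d}\big),$$
by (R4) applied given $X_i$, the embeddings and $W_{\rm in}$.

Let $\mathcal F_i$ be generated by the embeddings, $W_{\rm in}$ and $X_1,\dots,X_i$. The Doob martingale of $N^2T$ has differences $D_i=\mathbb E[S_i\mid\mathcal F_i]-\mathbb E[S_i\mid\mathcal F_{i-1}]$. If $\mathbb E_X\bar H^2\prec\lambda^2$, then
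$$D_i\prec N\kappa/\sqrt d,\qquad\mathbb E[D_i^2\mid\mathcal F_{i-1}]\le\mathbb E[S_i^2\mid\mathcal F_{i-1}]\prec N^2\lambda^2+N\kappa^2/d .$$
A second use of (R4) gives
$$T-\mathbb E[T\mid\mathcal F_0]\prec\frac\lambda{\sqrt N}+\frac\kappa{N\sqrt d}.\tag{C.2}$$

*Step 2: the value of $\lambda$.* Let $\omega_b=\mathbb E_{X'}[k(X,X')+k(X',X)\mid y'=b]$. By (A.3),
$$V\bar H(X)=(R\omega)_y=(P\omega)_y+O_\prec(t/\sqrt d)\qquad\text{if }\|P\omega\|\prec t.$$
In case (a), $\max_b|\omega_b|\prec\kappa$ by (R2), so we may take $\lambda=\kappa/\sqrt{Vd}$.

In case (b), Lemma 1 gives $\|P\omega\|^2\prec V\kappa^2/L$. Moreover $\omega$ is symmetric in $X$, so we may replace $y$ by a random token of $X$:
$$\mathbb E_X(P\omega)_y^2=\mathbb E_X\sum_b\pi_b(P\omega)_b^2\le\mathbb E_X\big[\max_b\pi_b\,\|P\omega\|^2\big]\prec V\kappa^2/L^2 .$$
We may therefore take $\lambda=\kappa/\sqrt{VLd}+\kappa/(L\sqrt V)$.

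Since $V\le N\le VL$, in both cases (C.2) is within the claimed bound.

*Step 3: averaging over $U$.* With $M_{ab}=\mathbb E_{X,X'}[k\mid y=a,y'=b]$,
$$\mathbb E[T\mid\mathcal F_0]-\bar T=\frac{N-1}{NV^2}\langle R-P,M\rangle+\frac1N\mathbb E_X\big[(R-P)_{yy}\,k(X,X)\big].$$
The last term is $O_\prec(\kappa/(N\sqrt d))$. For the first, put $g_b(X)=\mathbb E_{X'}[k\mid y'=b]-\mathbb E_{X'}k$. Lemma 1 gives $\sum_bg_b^2\prec V\kappa^2/L$, so
$$\|PMP\|_F^2=V\sum_b\mathrm{Var}_y\,\mathbb E_X[g_b\mid y]\prec V^2\kappa^2/L .$$
In case (b) each $g_b$ is symmetric, and Lemma 1 improves this to $V^2\kappa^2/L^2$. By (A.3), the first term is $O_\prec(\kappa/(V\sqrt{Ld}))$ in case (a) and $O_\prec(\kappa/(VL\sqrt d))$ in case (b). Again $N\le VL$ gives the claim. ∎

### C.2 Fluctuations of the scores

**Lemma 3.** *Let $J\in\{L,V\}$ and $\delta_J=d\wedge J$. Let $(\pi,\pi')$ be a pair of probability vectors on $[V]$, possibly equal, that is independent of the embeddings. Suppose that each has at most $J$ nonzero entries, all $O_\prec(1/J)$. Define $h,h',\Sigma$ by (A.1). Then for $0\le a\le V$,*
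$$\|h\|\prec\frac1{\sqrt J},\qquad\|\Sigma\|\prec\frac1{\delta_J},\qquad\langle z_a,h\rangle\prec\frac1{\sqrt{J\delta_J}},\qquad\langle z_a,\Sigma h'\rangle\prec\frac1{\delta_J\sqrt{J\delta_J}}.$$

*Proof.* Given $\pi$, we have $h\sim\mathcal N(0,\|\pi\|^2I_d/d)$, and $\|\pi\|^2\prec1/J$. Next, $0\preceq\Sigma\preceq Q:=\sum_b\pi_bz_bz_b^\top$, and $\|Q\|\prec J^{-1}(1+J/d)$ by (R3).

Let a superscript $\circ$ denote deletion of the term $b=a$, with $\pi_0=\pi_0'=0$. Then $h^\circ,h'^\circ,Q^\circ$ are independent of $z_a$. So $\langle z_a,h\rangle=\pi_a\|z_a\|^2+\langle z_a,h^\circ\rangle\prec J^{-1}+(Jd)^{-1/2}$. Finally,
$$\langle z_a,\Sigma h'\rangle=\langle z_a,Q^\circ h'^\circ\rangle+\pi'_a\langle z_a,Q^\circ z_a\rangle+\pi_a\|z_a\|^2\langle z_a,h'\rangle-\langle z_a,h\rangle\langle h,h'\rangle .$$
The first term is $O_\prec(1/(\delta_J\sqrt{Jd}))$, the second is $O_\prec(1/(J\delta_J))$, and the last two are $O_\prec(1/(J\sqrt{J\delta_J}))$. ∎

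Gaussian integration by parts shows that the kernel (B.1), with $\mathbb E_w$ in place of $\hat{\mathbb E}_w$, equals
$$\langle v,h\rangle\,\mathbb E_w\big[\phi''(\langle w,h\rangle)\phi(\langle w,h'\rangle)\big]+\langle v,h'\rangle\,\mathbb E_w\big[\phi'(\langle w,h\rangle)\phi'(\langle w,h'\rangle)\big].$$
Both expectations are $O_\prec(1)$. Put $\rho=(L\delta)^{-1/2}+m^{-1/2}$. By (A.5) and Lemma 3 with $J=L$, Lemma 2(a) applies to $s$ with $\kappa=\rho/L$, and Lemma 2(b) applies to $r_a$ with $\kappa=\rho/\delta$. Hence
$$VL^2(s-\bar s)\prec\frac{\rho L}{\sqrt{nd}},\qquad VL^2(r_a-\bar r_a)\prec\frac{\rho L^2}{n\delta\sqrt d}+\frac{\rho L}{\delta\sqrt n}.$$
By (A.2),
$$\frac{\rho^2L^2}{nd}\le\frac{2L^2}n\Big(\frac1{Ld\delta}+\frac1{dm}\Big)\le2\varepsilon^2 .$$
If $\delta=L$, the two terms for $r_a$ are at most $\rho L/\sqrt{nd}$ and $\rho\le2\varepsilon$. If $\delta=d$, they are at most $\varepsilon^2$ and $\rho L/\sqrt{nd}$. Therefore
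$$VL^2(s-\bar s)\prec\varepsilon,\qquad VL^2(r_a-\bar r_a)\prec\varepsilon.\tag{C.3}$$

It remains to evaluate the two terms of (C.1). Fix $a$, and write $\zeta_b=\langle w,z_b\rangle$ and $\theta_b=\langle z_a,z_b\rangle$. Then $\zeta_b\prec1$, $\theta_a\prec1$, and $\theta_b\prec d^{-1/2}$ for $b\ne a$.

### C.3 The off-diagonal mean

Put $G=\langle w,v\rangle\phi'(\langle w,h\rangle)$ and $F=\phi(\langle w,h\rangle)$. Since $P_{yy'}=\mathbf 1_{y=y'}-1/V$,
$$V\,\mathbb E_{X,X'}\big[P_{yy'}k(X,X')\big]=\hat{\mathbb E}_w\,\mathrm{Cov}_y\big(\mathbb E_X[G\mid y],\ \mathbb E_X[F\mid y]\big).\tag{C.4}$$
The vector $h-z_y/L$ does not involve $y$ and has norm $O_\prec(L^{-1/2})$. Expanding $F$ around it gives
$$\mathbb E_X[F\mid y]=(\text{a term free of }y)+\tfrac1L\big(\phi'(0)\zeta_y+O_\prec(L^{-1/2})\big).\tag{C.5}$$

**The score $s$.** Here $LG=\phi'(0)\zeta_y+O_\prec(L^{-1/2})$. By (R4), $\mathrm{Var}_y\,\zeta_y=\|w\|^2/d+O_\prec(V^{-1/2})=1+O_\prec(d^{-1/2})$. So (C.4) equals $L^{-2}\big(\phi'(0)^2+O_\prec(\varepsilon)\big)$.

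**The scores $r_a$.** Here $\langle w,v\rangle=\frac1L\sum_l\zeta_{x_l}\theta_{x_l}-\langle w,h\rangle\langle z_a,h\rangle$. Lemma 3 gives $\langle w,v\rangle\prec1/\delta$, and then
$$G=\frac{\phi'(0)}L\sum_l\zeta_{x_l}\theta_{x_l}+O_\prec\Big(\frac1{\delta\sqrt L}\Big).$$
The tokens are independent and $\mathbb E_y[\zeta_y^2\theta_y^2]\prec1/d$, so $\mathrm{Var}_XG\prec1/(L\delta)$. As $G$ is symmetric, Lemma 1 gives $\mathrm{Var}_y\,\mathbb E_X[G\mid y]\prec1/(L^2\delta)$. By (C.5) and Cauchy–Schwarz, (C.4) is $O_\prec(\varepsilon/L^2)$.

### C.4 The diagonal mean

With $\psi=\phi\phi'$, we have $k(X,X)=\hat{\mathbb E}_w[\langle w,v\rangle\psi(\langle w,h\rangle)]$.

**The score $s$.** By exchangeability, $\mathbb E_X[z_y-h\mid\pi]=0$. Hence $\mathbb E_Xk(X,X)=0$.

**The scores $r_a$.** Let $\bar h$ and $\bar\Sigma$ be given by (A.1) for the uniform distribution on $[V]$. Lemma 3 with $J=V$ gives
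$$\|\bar\Sigma z_a\|\prec\frac1d,\qquad\langle\bar\Sigma z_a,\bar h\rangle\prec\frac1{d\sqrt{Vd}}.$$
Let $\tilde h=\frac1L\sum_{l\ge3}z_{x_l}$, so that $\|\tilde h\|\prec L^{-1/2}$. Use the identity $\langle w,\Sigma z_a\rangle=\frac1{2L^2}\sum_{l,l'}(\theta_{x_l}-\theta_{x_{l'}})(\zeta_{x_l}-\zeta_{x_{l'}})$, then exchangeability, and then a Taylor expansion:
$$\begin{aligned}\frac L{L-1}\mathbb E_X\big[\langle w,\Sigma z_a\rangle\psi(\langle w,h\rangle)\big]&=\frac12\mathbb E_X\Big[(\theta_{x_1}-\theta_{x_2})(\zeta_{x_1}-\zeta_{x_2})\,\psi\Big(\langle w,\tilde h\rangle+\frac{\zeta_{x_1}+\zeta_{x_2}}L\Big)\Big]\\&=\langle w,\bar\Sigma z_a\rangle\,\mathbb E_X\psi(\langle w,\tilde h\rangle)+\frac{\mathrm{Cov}_y(\theta_y,\zeta_y^2)}L\,\mathbb E_X\psi'(\langle w,\tilde h\rangle)+O_\prec\Big(\frac1{L^2\sqrt d}\Big).\end{aligned}$$
The remainder is bounded by Cauchy–Schwarz and $\mathbb E_y\theta_y^2\prec1/d$.

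For the first term, (A.5) and integration by parts give
$$\hat{\mathbb E}_w\big[\langle w,\bar\Sigma z_a\rangle\psi(\langle w,\tilde h\rangle)\big]=\langle\bar\Sigma z_a,\tilde h\rangle\,\mathbb E_w\psi'(\langle w,\tilde h\rangle)+O_\prec\Big(\frac1{d\sqrt m}\Big).$$
The expectation on the right is a polynomial in $\|\tilde h\|^2$, so it equals $\psi'(0)+O_\prec(1/L)$. Replacing it by $\psi'(0)$ costs $O_\prec(d^{-1}L^{-3/2})$. What remains is linear in $\tilde h$, and $\mathbb E_X\tilde h=(1-2/L)\bar h$. Its mean is therefore $O_\prec(1/(d\sqrt{Vd}))$.

For the second term, condition on $w$ and $z_a$. The pairs $(\theta_b,\theta_b\zeta_b^2)$ with $b\ne a$ are then independent, and they are centered because they are odd in $z_b$. They have size $O_\prec(d^{-1/2})$. By (R4), both $\mathbb E_y\theta_y$ and $\mathbb E_y[\theta_y\zeta_y^2]$ are $O_\prec((Vd)^{-1/2}+V^{-1})$. Hence $\mathrm{Cov}_y(\theta_y,\zeta_y^2)\prec(Vd)^{-1/2}$.

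Altogether,
$$\frac{VL^2}N\,\mathbb E_Xk(X,X)\prec\frac{L^2}n\Big(\frac1{dL^{3/2}}+\frac1{\sqrt{Vd}\,\delta}+\frac1{d\sqrt m}\Big)+\frac1{n\sqrt d}\le\varepsilon^2+\varepsilon .$$

Inserting the results of Sections C.3 and C.4 into (C.1) gives $VL^2\bar s=\phi'(0)^2+O_\prec(\varepsilon)$ and $VL^2\bar r_a\prec\varepsilon$. With (C.3), this proves Theorem 3. ∎

## Appendix D. Proof of Theorem 2

This appendix is not needed for Theorem 1. Sections B.1 and B.2 made no assumption on $\alpha_0$ or $\Gamma$, so they apply here. Replacing $\phi$ by $-\phi$ leaves $K$ unchanged, so assume $\alpha_0>0$.

**Reduction to two coordinates.** By Proposition 1 there is $t=(\log V)^C$ such that, with probability $1-o(1)$,
$$\mu_a\ge\alpha_0/2\quad\text{and}\quad|\Lambda_{ab}-\mu_aB_b|\le t\alpha_0/4\qquad\text{for all }a,b.$$
A token $a$ can then be decoded correctly only if $B_a\ge\max_bB_b-t$. Hence
$$\mathrm{Accuracy}^2\le V^{-2}\,\#\{(a,b):|B_a-B_b|\le t\}.$$
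By symmetry and Markov's inequality, it suffices to show that $\mathbb P(|B_1-B_2|\le t)\to0$.

**The size of $P\chi$.** Let $\bar\mu=\mathbb E\mu_1$, which tends to $\alpha_0$. Given $\nu$, the variables $\chi_c-\bar\mu$ are independent, and their means $\bar\mu(\nu_c-1)$ sum to zero. They are $O_\prec(\vartheta)$ by (B.2) and (B.3). Applying (R4) to their sum and to the sum of their squares gives
$$\|P\chi\|^2=\bar\mu^2\|\nu-\mathbf 1\|^2+\|\nu\|^2\,\mathrm{Var}\,\mu_1+O_\prec(\sqrt V\vartheta^2).$$
Pearson's statistic $n\|\nu-\mathbf 1\|^2$ has mean $V-1$ and variance at most $2V$, and $\|\nu\|^2\ge V$. Also, $\sqrt d\,\Delta_1$ converges to $\mathcal N(0,2)$ with all moments, so (B.2) gives $\mathrm{Var}\,\mu_1=\Omega(d^{-j_\star})$. Thus $\|P\chi\|^2=\Omega(V\vartheta^2)$ with probability $1-o(1)$.

**Anti-concentration.** Let $u^\circ=\sum_{c\ge3}(P\chi)_cu_c$, which is Gaussian given $\chi$. Since $(P\chi)_c\prec\vartheta$, we have $\|u^\circ\|^2=\Omega(V\vartheta^2)$ with probability $1-o(1)$, and
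$$B_1-B_2=\langle u_1-u_2,u^\circ\rangle+O_\prec(1).$$
Given $u^\circ$, the inner product is Gaussian with variance $2\|u^\circ\|^2/d$, which is $\Omega(\Gamma)$ with probability $1-o(1)$. Therefore, for a constant $C'$ that depends only on $\phi$,
$$\mathbb P(|B_1-B_2|\le t)\le(\log V)^{C'}\,\Gamma^{-1/2}+o(1).$$
This tends to $0$ when $\Gamma\gtrsim1$. ∎
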